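\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sg}{\mathfrak{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}

\title{Approximate simultaneous controllability of multi-order linear fractional systems under several uncertain parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies approximate simultaneous controllability, in the uniform norm, for time-invariant linear fractional systems of $n$ equations, each with its own Caputo order in $(0,1]$. For real-analytic families of linear ordinary differential equations, this property is known to fail as soon as two parameters vary independently. We prove that, for smooth families on a cube, the largest possible number of parameters is exactly the dimension of the $\mathbb{Q}$-vector space spanned by the orders. We then let the diagonal of the state matrix range over a compact subset of $\R^n$ with nonempty interior, the other coefficients being fixed. In this case controllability holds if and only if the orders are rationally independent, the coupling graph is strongly connected, and the control matrix is nonzero. For rationally independent orders, we also give a sufficient condition of Hautus type. It shows that generic real-analytic families with at most $n$ parameters are controllable on small parameter sets. The results are applied to the linearized R\"ossler system.
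\end{abstract}

\section{Introduction}

A model with memory seldom has only one poorly known coefficient. It is therefore important to know how many uncertain parameters a single open-loop control can handle. Consider the fractional control system
\begin{equation}\label{sys}
\begin{cases}
\partial_t^{\alpha}x_\sigma(t)=A(\sigma)x_\sigma(t)+B(\sigma)u(t), & t>0,\\
x_\sigma(0)=x_{0,\sigma},
\end{cases}
\end{equation}
where $\sigma$ ranges over a compact set $\Sg\subset\R^d$, the matrices $A(\sigma)\in\R^{n\times n}$ and $B(\sigma)\in\R^{n\times m}$ are continuous in $\sigma$, and $u$ does not depend on $\sigma$. Here $\alpha=(\alpha_1,\dots,\alpha_n)\in(0,1]^n$, and $\partial_t^\alpha$ applies the Caputo derivative of order $\alpha_i$ to the $i$-th component.

We call \eqref{sys} \emph{uniformly controllable} on $\Sg$ in time $T>0$ if
\[
\forall x_0,x_1\in C(\Sg;\R^n),\ \forall\eps>0,\ \exists u\in L^\infty(0,T;\R^m),\qquad
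\max_{\sigma\in\Sg}|x_\sigma(T;x_{0,\sigma};u)-x_{1,\sigma}|<\eps .
\]
This implies approximate simultaneous controllability in $L^2(\Sg,\R^n;\mu)$ for every probability law $\mu$ on $\Sg$.

For equal orders, Boutaayamou, Et-tahri and Maniar \cite{BEM} characterized the average controllability of \eqref{sys}. They showed that exact simultaneous controllability fails when $L^2(\Sg,\R^n;\mu)$ is infinite-dimensional, and left the approximate notion for future work. For classical derivatives, that notion meets a severe limitation: no real-analytic family is approximately simultaneously controllable, even in $L^2$, when $d\ge2$ and $\Sg$ has nonempty interior \cite{Chen}.

We show that fractional dynamics can overcome this limitation. The quantity that decides is the \emph{rational rank} of the orders,
\[
r(\alpha):=\dim_{\mathbb Q}(\mathbb Q\alpha_1+\dots+\mathbb Q\alpha_n).
\]
Theorem \ref{thm:rank} states that, for every $\alpha\in(0,1]^n$,
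\[
\text{some $C^\infty$ pair $(A,B)$ is uniformly controllable on a $d$-dimensional cube}\iff d\le r(\alpha).
\]

The central result, Theorem \ref{thm:main}, concerns networks in which every damping coefficient is uncertain, that is, $A(\sigma)=A_0+\diag\sigma$ with $\sigma\in\R^n$ and $B$ constant. When $\Sg$ has nonempty interior, it gives the characterization
\[
\text{uniform controllability}\iff r(\alpha)=n,\quad A_0\text{ is irreducible},\quad B\ne0 .
\]
Thus one scalar input, acting on any one node, approximately assigns all $n$ states as continuous functions of $n$ independent parameters. There is no restriction on the size of $\Sg$, on the time $T$, or on the values of the nonzero couplings.

The phenomenon is not confined to diagonal uncertainty. For $r(\alpha)=n$, Theorem \ref{thm:hautus} gives a finite-dimensional condition under which a real-analytic family is uniformly controllable near a given parameter value, and deduces that this local property is generic for $d\le n$. All these results are qualitative: we do not estimate the cost of the controls.

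\subsection{Related literature}

Average controllability was introduced in \cite{Zuazua}, linked to simultaneous controllability in \cite{LZ}, and extended to Caputo systems in \cite{BEM}.

For ordinary differential equations, our notion is known as uniform ensemble controllability. One-parameter families are treated in \cite{HS,DS} and, more recently, in \cite{SW}. The obstruction in dimension $d\ge2$ was proved in \cite{DS} for a single input and the uniform norm. It was proved in \cite{Chen} for real-analytic families with any number of inputs, in $L^p$ with $2\le p\le\infty$. Nonlinear ensembles behave differently, since Lie brackets are available \cite{ABS}.

For multi-order fractional systems, the basic theory is given in \cite{DST}, and controllability of a single system is studied in \cite{TT}. We are not aware of an earlier uniformly controllable real-analytic family of the form \eqref{sys} on a parameter set of dimension at least two.

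Several ideas are borrowed. The dimension count in Proposition \ref{prop:obstruction} is the one used for $D$-finite series in \cite{Lipshitz}. Touching the support of a measure by a hypersurface goes back to Holmgren's theorem and is used for Radon transforms in \cite{BQ}. The complex phase integrals follow the methods of \cite{Sjostrand}. Step~2 of Lemma \ref{lem:points} is a directed analogue of the injectivity of the Abel--Jacobi map of a $2$-edge-connected graph \cite{BN}.

\subsection{Contents}

Section \ref{sec:prelim} collects tools from linear algebra and asymptotic analysis. Section \ref{sec:duality} reduces controllability to a uniqueness property for measures. Section \ref{sec:analysis} contains the main results. Section \ref{sec:rossler} deals with the R\"ossler system, and Section \ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

The product $x\cdot y=\sum x_jy_j$ is bilinear, also for complex vectors. We put $q=n-1$ and write $\eta=(\eta',\eta_n)$ with $\eta'=(\eta_1,\dots,\eta_q)$. Measures are Borel measures of finite total variation.

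\subsection{Overview of linear algebra}

The graph of a square matrix $X$ has an edge $i\to j$ when $X_{ij}\neq0$. The matrix is \emph{irreducible} if this graph is strongly connected. Every $1\times1$ matrix is regarded as irreducible.

Let $n\ge2$ and $X=\begin{pmatrix}X'&\mathbf a\\ \mathbf c^\top&X_{nn}\end{pmatrix}\in\C^{n\times n}$. For $z\in\C^q$ such that $S=(\diag z-X')^{-1}$ exists, set
\begin{equation}\label{vw}
v_X(z)=\begin{pmatrix}S\mathbf a\\1\end{pmatrix},\qquad
w_X(z)=\begin{pmatrix}S^\top\mathbf c\\1\end{pmatrix},\qquad
\phi_X(z)=X_{nn}+\mathbf c^\top S\mathbf a .
\end{equation}
The vectors $v_X$ and $w_X$ span the right and left kernels of $\diag(z,\phi_X(z))-X$. The Schur complement formula reads
\begin{equation}\label{schur}
\big(\diag(z,z_n)-X\big)^{-1}=\begin{pmatrix}S&0\\0&0\end{pmatrix}+\frac{v_Xw_X^\top}{z_n-\phi_X}.
\end{equation}
Differentiating \eqref{vw} gives
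\begin{equation}\label{grad}
\partial_{z_j}\phi_X=-(v_X)_j(w_X)_j,\qquad \frac{d}{dh}\Big|_{h=0}\phi_{X+hY}=w_X^\top Yv_X .
\end{equation}

\subsection{Overview of Laplace integrals}

We need two classical facts and include their short proofs. The first is the saddle point formula with a parameter.

\begin{lemma}\label{lem:saddle}
Let $\psi(z,\lambda)$ and $g(z,\lambda)$ be holomorphic near $(0,\lambda^0)$, where $z\in\C^k$. Assume that $\nabla_z\psi(0,\lambda^0)=0$ and that, in a basis $f_1,\dots,f_k$ of $\C^k$, the Hessian in $z$ at this point is $-\diag(s_1,\dots,s_k)$ with all $s_i>0$. Let $z(\lambda)$ be the critical point of $\psi(\cdot,\lambda)$ near $0$, and let $\Lambda_\rho=\{\sum x_if_i: x\in\R^k,\ |x|\le\rho\}$. There is $c\neq0$ such that, for every sufficiently small $\rho>0$,
\[
t^{k/2}e^{-t\psi(z(\lambda),\lambda)}\int_{\Lambda_\rho}e^{t\psi}g\,dz_1\wedge\dots\wedge dz_k\longrightarrow c\,g(0,\lambda^0)
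\quad\text{as }(t,\lambda)\to(+\infty,\lambda^0).
\]
\end{lemma}

Such a basis exists whenever the Hessian is nondegenerate.

\begin{proof}
By Taylor's formula, there is $c_0>0$ such that, for small $\rho$, for $|x|\le\rho$ and for $\lambda$ near $\lambda^0$,
\[
\re\big[\psi\big(z(\lambda)+\textstyle\sum x_if_i,\lambda\big)-\psi(z(\lambda),\lambda)\big]\le-c_0|x|^2 .
\]
For the integral over $z(\lambda)+\Lambda_\rho$, the substitution $x\mapsto x/\sqrt t$ and dominated convergence give the limit, with $c=\det(f_1,\dots,f_k)\prod\sqrt{2\pi/s_i}$. The integrand is a closed form. By Stokes' theorem, the two integrals differ by an integral over $[0,1]z(\lambda)+\partial\Lambda_\rho$. On this set, $\re[\psi-\psi(z(\lambda),\lambda)]\le-c_0\rho^2/2$ for $\lambda$ near $\lambda^0$, so the difference is negligible.
\end{proof}

The second is a form of the local support theorem for the Radon transform \cite{Strichartz}. The proof uses Phragm\'en's inversion formula.

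\begin{lemma}\label{lem:decay}
Let $\nu$ be a compactly supported $\R^n$-valued measure on $\R^n$, let $\xi^0\in\R^q$ and let $\delta>0$. Assume that
\[
\Big|\int e^{t(\eta_n+\xi\cdot\eta')}\,d\nu(\eta)\Big|\le Ce^{-\delta t}
\]
for all $t\ge t_0$ and all $\xi$ in a complex neighborhood of $\xi^0$. Then $\nu$ vanishes on the half-space $\{\eta_n+\xi^0\cdot\eta'>-\delta\}$.
\end{lemma}

\begin{proof}
Put $\ell=\eta_n+\xi^0\cdot\eta'$. Cauchy's inequalities give $I_\beta(t):=\int(\eta')^\beta e^{t\ell}d\nu=O(e^{-\delta t})$ for every multi-index $\beta$. If $a>-\delta$ and $|\nu|(\{\ell=a\})=0$, then
\[
\int_{\{\ell>a\}}(\eta')^\beta d\nu=\lim_{t\to\infty}\int(\eta')^\beta\big(1-\exp(-e^{t(\ell-a)})\big)d\nu
=\lim_{t\to\infty}\sum_{k\ge1}\frac{(-1)^{k-1}}{k!}e^{-kta}I_\beta(kt)=0 .
\]
By the Weierstrass theorem, $\nu(\{\eta'\in E,\ \ell>a\})=0$ for every Borel set $E$. Only countably many values of $a>-\delta$ were excluded, so these sets determine $\nu$ on the half-space.
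\end{proof}

\section{Well-posedness and duality relation}\label{sec:duality}

As in \cite{DST}, a solution of \eqref{sys} is a continuous solution of
\[
x=x_0+\sum_{i=1}^nE_iI_t^{\alpha_i}(Ax+Bu),
\]
where $I_t^{\alpha_i}$ is the Riemann--Liouville integral and $E_i$ is the projection onto the $i$-th coordinate axis. For $z\in\C^n$ with all $|z_j|$ large, the transfer matrix has the expansion
\[
G(z,\sigma):=\big(\diag z-A(\sigma)\big)^{-1}B(\sigma)=\sum_{\gamma\in\mathbb N^n\setminus\{0\}}M_\gamma(\sigma)z^{-\gamma}.
\]
Here $M_\gamma$ is the sum of the products $E_{i_1}AE_{i_2}\cdots AE_{i_k}B$ in which each index $i$ occurs $\gamma_i$ times. In particular $\sum_{|\gamma|=k}\|M_\gamma\|_\infty\le C^k$, and $M_\gamma$ does not depend on $\alpha$.

\begin{proposition}
For $x_0\in C(\Sg;\R^n)$ and $u\in L^\infty(0,T;\R^m)$, system \eqref{sys} has a unique solution. It is continuous in $(t,\sigma)$, and
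\[
x_\sigma(T;x_{0,\sigma};u)=x_\sigma(T;x_{0,\sigma};0)+\int_0^T\mathcal K(T-s,\sigma)u(s)\,ds,\qquad
\mathcal K(t,\sigma)=\sum_{\gamma}\frac{t^{\gamma\cdot\alpha-1}}{\Gamma(\gamma\cdot\alpha)}M_\gamma(\sigma).
\]
\end{proposition}

\begin{proof}
Since $I_t^aI_t^b=I_t^{a+b}$, the $k$-th power of $\sum_iE_iI_t^{\alpha_i}A$ has norm at most $C^k/\Gamma(k\min_i\alpha_i+1)$ on $C([0,T];\R^n)$, uniformly in $\sigma$. The Neumann series therefore converges and yields the formula.
\end{proof}

\begin{definition}
Let $\mathcal R(T)\subset C(\Sg;\R^n)$ be the space of final states $\sigma\mapsto x_\sigma(T;0;u)$. An \emph{annihilator} is an $\R^n$-valued measure $\nu$ on $\Sg$ such that $\int x\cdot d\nu=0$ for all $x\in\mathcal R(T)$.
\end{definition}

Uniform controllability means that $\mathcal R(T)$ is dense. By the Hahn--Banach and Riesz theorems, this holds if and only if every annihilator is zero. The property is thus inherited by compact subsets of $\Sg$.

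\begin{lemma}\label{lem:dual}
The following statements are equivalent:
\begin{enumerate}
\item[(i)] $\nu$ is an annihilator;
\item[(ii)] $c_\lambda:=\sum_{\gamma\cdot\alpha=\lambda}\int M_\gamma^\top d\nu=0$ for every $\lambda>0$;
\item[(iii)] $\int G\big((s^{\alpha_1},\dots,s^{\alpha_n}),\sigma\big)^\top d\nu(\sigma)=0$ for all large $s>0$.
\end{enumerate}
In particular, uniform controllability does not depend on $T$.

Assume moreover that $r(\alpha)=n\ge2$ and that $\|A(\sigma)\|\le R$ on $\Sg$ in the operator norm. Let $\mathbf b(\sigma)$ be a column of $B(\sigma)$. Then every annihilator satisfies
\begin{equation}\label{residue}
\int e^{t\phi_{A(\sigma)}(z)}\,\big(w_{A(\sigma)}(z)\cdot\mathbf b(\sigma)\big)\,v_{A(\sigma)}(z)\cdot d\nu(\sigma)=0
\end{equation}
for all $t\in\C$ and all $z\in\C^q$ with $\min_j|z_j|>R$.
\end{lemma}

\begin{proof}
By Fubini's theorem, (i) says that $\sum_\lambda c_\lambda t^{\lambda-1}/\Gamma(\lambda)=0$ on $(0,T)$. Statement (iii) says that $\sum_\lambda c_\lambda s^{-\lambda}=0$ for large $s$. Both series converge absolutely, and only finitely many exponents $\gamma\cdot\alpha$ lie below any given bound. Considering the first nonzero term as $t\to0$, or as $s\to\infty$, shows that each statement is equivalent to (ii).

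If $r(\alpha)=n$, the exponents $\gamma\cdot\alpha$ are distinct, so $\int M_\gamma^\top d\nu=0$ for all $\gamma$. Hence $\int G(\cdot,\sigma)^\top d\nu(\sigma)$ vanishes on the connected set $\{\min_{j\le n}|z_j|>R\}$. Multiply by $e^{tz_n}$ and integrate over a large circle in $z_n$. By \eqref{schur}, this gives \eqref{residue}.
\end{proof}

\section{Controllability analysis}\label{sec:analysis}

\subsection{An obstruction}

We first show that, when there are too many parameters, all reachable states locally satisfy a linear partial differential equation in $\sigma$.

\begin{proposition}\label{prop:obstruction}
Assume that $d>r(\alpha)$ and that $A,B$ are $C^\infty$ on a nonempty open set $O\subset\Sg$. Then there is a nonzero $f\in C_c^\infty(O;\R^n)$ such that $f\,d\sigma$ is an annihilator. Consequently, \eqref{sys} is not uniformly controllable. Moreover, $\mathcal R(T)$ is not dense in $L^1(\Sg,\R^n;\mu)$ if $\mu$ has a density bounded away from zero on $O$.
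\end{proposition}

\begin{proof}
Let $r=r(\alpha)$. The additive group generated by the $\alpha_i$ has a basis $\omega_1,\dots,\omega_r$, so $\alpha_i=k_i\cdot\omega$ with $k_i\in\Z^r$. Substitute $z_i=\zeta^{k_i}$. By Cramer's rule $G=N/p$, where $p=\det(\diag z-A)$ and the entries of $N$ are Laurent polynomials in $\zeta$. Their coefficients are smooth in $\sigma$, and their exponents lie in some cube $[-L,L]^r$.

For $|\beta|\le k$, the entries of $p^{k+1}\partial_\sigma^\beta G$ are Laurent polynomials with exponents in $[-(k+1)L,(k+1)L]^r$. Hence the identity in $\zeta$
\[
\sum_{|\beta|\le k}c_\beta^\top\,p^{k+1}\partial_\sigma^\beta G=0,\qquad c_\beta\in\R^n,
\]
is a homogeneous linear system with at most $m(2(k+1)L+1)^r$ equations and $n\binom{k+d}{d}$ unknowns. Since $d>r$, the unknowns outnumber the equations for large $k$. Near a point of $O$ where the rank of this system is maximal, it has a smooth solution $(c_\beta(\sigma))_\beta$ that vanishes nowhere.

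The differential operator $\chi\mapsto\sum_\beta(-\partial)^\beta(\chi c_\beta)$ is then nonzero. Let $f\ne0$ be its value at a test function $\chi$. Taking $\zeta_j=s^{\omega_j}$ and integrating by parts, we obtain statement (iii) of Lemma \ref{lem:dual} for $f\,d\sigma$. Under the stated assumption on $\mu$, this functional is continuous on $L^1(\mu)$.
\end{proof}

\subsection{Simultaneous controllability under uncertain damping}

The main theorem rests on two lemmas. The first finds $n$ distant points of the hypersurface $\det(\diag z-A_0)=0$ that have the same real normal, small curvature, and linearly independent kernel vectors.

\begin{lemma}\label{lem:points}
Let $n\ge2$, let $A_0\in\R^{n\times n}$ be irreducible, let $\mathbf b\in\R^n$ with $\mathbf b_n\ne0$, and let $R\ge\max(1,\|A_0\|)$. Let $v,w,\phi$ be given by \eqref{vw} with $X=A_0$, and put $g=(w\cdot\mathbf b)v$. There are $\kappa_1,\dots,\kappa_q>0$ such that, for every $\xi\in\prod_j[\kappa_j,3R\kappa_j]$, there are points $z^1,\dots,z^n\in\C^q$ with the following properties:
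\begin{enumerate}
\item[(i)] $|z^l_j|>4R$ for all $l,j$;
\item[(ii)] $\nabla\phi(z^l)=-\xi$, and the Hessian $\phi''(z^l)$ is nondegenerate;
\item[(iii)] $|\phi''(z)(h,k)|\le\frac12\|h\|_\kappa\|k\|_\kappa$ whenever $|z-z^l|_\infty\le3R$, where $\|h\|_\kappa^2=\sum_j\kappa_j|h_j|^2$;
\item[(iv)] $g(z^1),\dots,g(z^n)$ is a basis of $\C^n$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: leading terms.} For $j\le q$, the Neumann series gives
\[
v_j(z)=\sum\frac{(A_0)_{j_1j_2}\cdots(A_0)_{j_kn}}{z_{j_1}\cdots z_{j_k}},
\]
where the sum runs over the walks $j=j_1\to\dots\to j_k\to n$ in the graph of $A_0$ with all $j_i\le q$. Such walks exist by irreducibility. Put $\omega_i=2^i$ and give a walk the weight $\omega_{j_1}+\dots+\omega_{j_k}$.

There is exactly one walk of least weight from $j$. Indeed, such a walk repeats no vertex, so two of them have the same vertex set, by uniqueness of binary expansions. If they differed, then at the place where they first part, the second would jump to a later vertex of the first. This edge would shorten the first walk, which is impossible.

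Let the row vector $P_j\in\{0,1\}^q$ be the indicator of the vertices $j_1,\dots,j_k$ of this walk, and let $\pi(j)\in\{1,\dots,n\}$ be the vertex that follows $j$. Denote by $e_1,\dots,e_q$ the canonical rows, and put $P_n=e_n=0$. The tail of a minimal walk is minimal, so $P_j=e_j+P_{\pi(j)}$, and iterating $\pi$ always leads to $n$. The same argument for $A_0^\top$ gives rows $Q_j=e_j+Q_{\pi'(j)}$ attached to $w_j$.

Substitute $1/z_j=\eps^{\omega_j}y_j$. Then
\begin{equation}\label{lead}
v_j=\eps^{\omega\cdot P_j}\big(a_jy^{P_j}+O(\eps)\big),\qquad
w_j=\eps^{\omega\cdot Q_j}\big(a'_jy^{Q_j}+O(\eps)\big),\qquad a_ja_j'\neq0,
\end{equation}
and the expressions in parentheses are holomorphic in $(y,\eps)$ near $\C^q\times\{0\}$.

\emph{Step 2: a lattice property.} Let $P,Q$ be the $q\times q$ matrices with rows $P_j,Q_j$. We claim that
\begin{equation}\label{lattice}
f\in\Z^q,\quad j,k\in\{1,\dots,n\},\quad f(P+Q)=P_j-P_k\quad\Longrightarrow\quad f=0\ \text{ and }\ j=k .
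\end{equation}
By Step 1, $P$ and $Q$ are invertible, and their inverses have rows $e_i-e_{\pi(i)}$ and $e_i-e_{\pi'(i)}$. Since $P+Q=Q(P^{-1}+Q^{-1})P$, the integer row $h=fQ$ satisfies
\[
\sum_{i=1}^qh_i\big(2e_i-e_{\pi(i)}-e_{\pi'(i)}\big)=e_j-e_k .
\]
Let $J=\{i\le q:h_i>0\}$. Adding the coordinates that belong to $J$, we get
\[
\sum_{i=1}^qh_i\big(2\cdot\mathbf 1_J(i)-\mathbf 1_J(\pi(i))-\mathbf 1_J(\pi'(i))\big)\le1 .
\]
Every term on the left is nonnegative. If $J$ were nonempty, each of $\pi$ and $\pi'$ would send some element of $J$ outside $J$, and the left side would be at least $2$. Hence $h\le0$. Exchanging $j$ and $k$ gives $h\ge0$. So $f=0$ and $e_j=e_k$, which proves \eqref{lattice}.

Taking $j=k$ shows that $P+Q$ is invertible. Consider the group
\[
\mathcal G=\{\zeta\in(\C^*)^q:\ \zeta^{P_j+Q_j}=1\text{ for all }j\le q\}.
\]
Its characters $\zeta\mapsto\zeta^{P_j}$, $1\le j\le n$, are distinct. Indeed, suppose that $\zeta^{P_j}=\zeta^{P_k}$ on $\mathcal G$. Testing this on the componentwise exponentials of the columns of $2\pi\ii(P+Q)^{-1}$ gives $(P_j-P_k)(P+Q)^{-1}\in\Z^q$, so $j=k$ by \eqref{lattice}. Distinct characters are linearly independent. Hence there are $\zeta^1,\dots,\zeta^n\in\mathcal G$ such that
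\begin{equation}\label{chars}
\det\big((\zeta^l)^{P_j}\big)_{1\le l,j\le n}\ne0 .
\end{equation}

\emph{Step 3: construction of the points.} For $\eps>0$, put $\kappa_j=\eps^{\omega\cdot(P_j+Q_j)}$ and $\Theta_j(y,\eps)=v_jw_j/\kappa_j$. The map $\Theta$ extends holomorphically to $\eps=0$, with $\Theta_j(y,0)=a_ja'_jy^{P_j+Q_j}$. Since $P+Q$ is invertible, $\Theta(\cdot,0)$ is a surjective local biholomorphism of $(\C^*)^q$.

Write $\xi_j=\kappa_j\theta_j$. By compactness of $[1,3R]^q$, it suffices to treat all small $\eps>0$ and all $\theta$ near a fixed $\theta^*\in[1,3R]^q$. Choose $y^*$ with $\Theta(y^*,0)=\theta^*$. The componentwise products $\zeta^ly^*$ solve the same equation. The implicit function theorem gives points $y^l$ with $\Theta(y^l,\eps)=\theta$, and $y^l\to\zeta^ly^*$ as $(\theta,\eps)\to(\theta^*,0)$. Let $z^l$ correspond to $y^l$. Then (i) holds for small $\eps$, and $\nabla\phi(z^l)=-\xi$ by \eqref{grad}. Moreover,
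\[
\partial_{z_j}\partial_{z_k}\phi=\kappa_j\,\eps^{\omega_k}y_k^2\,\partial_{y_k}\Theta_j ,
\]
so the Hessian is nondegenerate at $z^l$. This proves (ii).

If $|z-z^l|_\infty\le3R$, then $|1/y_j-1/y_j^l|\le3R\eps$, so $y$ stays bounded and $|\partial_{z_j}\partial_{z_k}\phi|\le C\eps\kappa_j$. By symmetry of the Hessian, $|\partial_{z_j}\partial_{z_k}\phi|\le C\eps\sqrt{\kappa_j\kappa_k}$. This gives (iii) for small $\eps$. Finally, $w(z^l)\cdot\mathbf b=\mathbf b_n+O(\eps)\neq0$, so (iv) follows from \eqref{lead}, \eqref{chars} and $v_n=1$.
\end{proof}

The second lemma shows that such points exclude a boundary point from the support of an annihilator.

\begin{lemma}\label{lem:touch}
Let $\|\cdot\|$ be a Hermitian norm on $\C^q$, let $\xi^0\in\R^q$, and let $D\subset\C^q$ be an open polydisc centered at $0$. Let $\nu$ be a compactly supported $\R^n$-valued measure on $\R^n$ such that
\begin{equation}\label{parab}
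\eta'\in D\quad\text{and}\quad\eta_n+\xi^0\cdot\eta'\le-\tfrac12\|\eta'\|^2\qquad\text{for all }\eta\in\supp\nu .
\end{equation}
For $1\le l\le n$, let $\phi_l:D\to\C$ and $g_l:D\to\C^n$ be holomorphic, and assume that:
\begin{enumerate}
\item[(a)] $\nabla\phi_l(0)=-\xi^0$, and $\phi_l''(0)$ is nondegenerate;
\item[(b)] $|\phi_l''(z)(h,k)|\le\frac12\|h\|\|k\|$ for $z\in D$;
\item[(c)] $g_1(0),\dots,g_n(0)$ is a basis of $\C^n$;
\item[(d)] $\int e^{t(\eta_n+\phi_l(z-\eta'))}g_l(z-\eta')\cdot d\nu(\eta)=0$ for all $t>0$ and all $z$ in a neighborhood of $0$.
\end{enumerate}
Then $\nu$ vanishes near the origin.
\end{lemma}

\begin{proof}
We may assume that $\phi_l(0)=0$. Fix $l$ and put $\psi(z)=\xi^0\cdot z+\phi_l(z)$. By Takagi's factorization of complex symmetric matrices, there is a basis $f_1,\dots,f_q$, orthonormal for $\|\cdot\|$, in which $\psi''(0)=-\diag(s_i)$ with $0<s_i\le\frac12$. For $x=\sum x_if_i$ with $x_i\in\R$, and $h=\sum h_if_i$ with $h_i\in\C$, set
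\[
W(x,h)=\re\psi(x-h)-\tfrac12\|h\|^2 .
\]
Since $\re\big((x_i-h_i)^2\big)\ge\frac12x_i^2-|h_i|^2$, the quadratic part of $W$ at the origin is at most $-\frac14\sum s_ix_i^2-\frac14\|h\|^2$. Thus $W<0$ in a punctured neighborhood of $(0,0)$. By (b), we also have $W(0,h)\le-\frac14\|h\|^2$ for all $h\in D$. By compactness, for every small $\rho>0$ there is therefore $\delta>0$ such that
\begin{equation}\label{wall}
W(x,\vartheta\eta')\le-3\delta\qquad\text{for }x\in\partial\Lambda_\rho,\ \vartheta\in[0,1],\ \eta\in\supp\nu,
\end{equation}
where $\Lambda_\rho$ is the disc of Lemma \ref{lem:saddle}. Fix $\rho$ so small that this lemma applies and (d) holds on $\Lambda_\rho$. We may use the same $\delta$ for all $l$.

Let $\xi\in\C^q$ be close to $\xi^0$. Multiplying (d) by $e^{t\xi\cdot z}$ and integrating over $\Lambda_\rho$, we obtain
\[
\int e^{t(\eta_n+\xi\cdot\eta')}\Big(\int_{\Lambda_\rho-\eta'}e^{t(\xi\cdot z+\phi_l(z))}g_l(z)\,dz\Big)\cdot d\nu(\eta)=0 .
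\]
By Stokes' theorem, the inner integral differs from
\[
\Phi_l(t,\xi):=\int_{\Lambda_\rho}e^{t(\xi\cdot z+\phi_l(z))}g_l(z)\,dz
\]
by an integral over the points $z=x-\vartheta\eta'$ with $x\in\partial\Lambda_\rho$ and $\vartheta\in[0,1]$. At these points, \eqref{parab} and \eqref{wall} give
\[
\re\big(\eta_n+\xi^0\cdot\eta'+\xi^0\cdot z+\phi_l(z)\big)\le W(x,\vartheta\eta')\le-3\delta .
\]
With $\xi$ in place of $\xi^0$, the left side is at most $-2\delta$. Consequently,
\[
|\Phi_l(t,\xi)\cdot F(t,\xi)|\le Ce^{-2\delta t},\qquad\text{where}\quad F(t,\xi)=\int e^{t(\eta_n+\xi\cdot\eta')}d\nu(\eta).
\]
Lemma \ref{lem:saddle} gives $\Phi_l=t^{-q/2}e^{t\chi_l(\xi)}\big(c_lg_l(0)+o(1)\big)$ as $(t,\xi)\to(+\infty,\xi^0)$. Here $c_l\ne0$, and the critical value $\chi_l(\xi)$ tends to $0$. By (c), we conclude that $|F(t,\xi)|\le Ce^{-\delta t}$ for all large $t$ and all $\xi$ in a fixed complex neighborhood of $\xi^0$. Lemma \ref{lem:decay} completes the proof.
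\end{proof}

\begin{theorem}\label{thm:main}
Let $A(\sigma)=A_0+\diag\sigma$, where $A_0\in\R^{n\times n}$ and $\sigma$ ranges over a compact set $\Sg\subset\R^n$. Let $B\in\R^{n\times m}$ be constant. Assume that
\begin{equation}\label{cond}
r(\alpha)=n,\qquad A_0\text{ is irreducible},\qquad B\neq0 .
\end{equation}
Then \eqref{sys} is uniformly controllable on $\Sg$ in every time $T>0$. Conversely, if $\Sg$ has nonempty interior, uniform controllability implies \eqref{cond}.
\end{theorem}

\begin{proof}
We begin with necessity. The condition $r(\alpha)=n$ follows from Proposition \ref{prop:obstruction}, and $B\neq0$ is clear. If $A_0$ is reducible, there is a nonempty proper set $J$ of indices such that $(A_0)_{ij}=0$ for $i\in J$ and $j\notin J$. For such $i$ and $j$, the $i$-th component of every element of $\mathcal R(T)$ is independent of $\sigma_j$. Hence $\mathcal R(T)$ is not dense.

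Now assume \eqref{cond}. If $n=1$, then $M_\gamma=(A_0+\sigma)^{\gamma-1}B$, and the result follows from Lemma \ref{lem:dual} and the Weierstrass theorem. Let $n\ge2$. After relabeling the states, $B$ has a column $\mathbf b$ with $\mathbf b_n\neq0$. Choose $R\ge1$ that bounds $\|A_0\|$, and also bounds $|\sigma|_\infty$ and $\|A(\sigma)\|$ on $\Sg$. Let $\phi$, $g$ and $\kappa$ be as in Lemma \ref{lem:points}.

Suppose that $\nu\ne0$ is an annihilator. Identity \eqref{residue} becomes
\begin{equation}\label{residue2}
\int e^{t(\sigma_n+\phi(z-\sigma'))}g(z-\sigma')\cdot d\nu(\sigma)=0\qquad\text{for }\min_j|z_j|>R .
\end{equation}
Let $\sigma^*$ maximize $\sigma_n+\frac12\sum_{j\le q}\kappa_j(\sigma_j+2R)^2$ on $\supp\nu$, and put
\[
\xi_j^0=\kappa_j(\sigma_j^*+2R)\in[\kappa_j,3R\kappa_j].
\]
For $\sigma=\sigma^*+\eta\in\supp\nu$, we have $|\eta|_\infty\le2R$, and maximality gives $\eta_n+\xi^0\cdot\eta'\le-\frac12\|\eta'\|_\kappa^2$.

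Let $z^1,\dots,z^n$ be the points given by Lemma \ref{lem:points} for $\xi^0$. Put $\phi_l=\phi(z^l+\cdot)$ and $g_l=g(z^l+\cdot)$ on $D=\{|z|_\infty<3R\}$. Properties (ii)--(iv) give hypotheses (a)--(c) of Lemma \ref{lem:touch}. By (i), identity \eqref{residue2} holds for $z$ near $z^l+(\sigma^*)'$, which gives (d) in the variable $\eta$. Hence $\nu$ vanishes near $\sigma^*$. This contradicts $\sigma^*\in\supp\nu$.
\end{proof}

\subsection{The maximal number of uncertain parameters}

We now show that Proposition \ref{prop:obstruction} is sharp for every vector of orders.

\begin{theorem}\label{thm:rank}
Let $\alpha\in(0,1]^n$ and $d\ge1$. The following statements are equivalent:
\begin{enumerate}
\item[(i)] for some $m\ge1$, some $C^\infty$ pair $(A,B)$ is uniformly controllable on a $d$-dimensional cube;
\item[(ii)] there is such a pair with $m=1$, $A$ affine and $B$ constant;
\item[(iii)] $d\le r(\alpha)$.
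\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Proposition \ref{prop:obstruction}. To prove that (iii) implies (ii), it suffices to treat $d=r:=r(\alpha)$, since we can then restrict to a face of the cube.

Relabel the states so that $\alpha_1,\dots,\alpha_r$ are rationally independent. For $i>r$, write $\alpha_i=\sum_{h\le r}k_{ih}\alpha_h$ with $k_i\in\mathbb Q^r$, and choose $j(i)$ such that $k_{i,j(i)}\ne0$. On $\Sg=[1,2]^r$, consider
\[
\begin{cases}
\partial_t^{\alpha_1}x_1=\sigma_1x_1+x_r+u,\\
\partial_t^{\alpha_h}x_h=\sigma_hx_h+x_{h-1}, & 2\le h\le r,\\
\partial_t^{\alpha_i}x_i=(c_i+\sigma_{j(i)})x_i+x_r, & r<i\le n .
\end{cases}
\]
We choose $c_i>0$ so that the intervals $J_i=\alpha_i^{-1}\log[c_i+1,c_i+2]$ are disjoint and lie in the half-plane $\Pi=\{\re\zeta>\log4/\min_h\alpha_h\}$. The components $G_1,\dots,G_r$ of the transfer matrix are holomorphic for $\min_{h\le r}|z_h|>3$, and
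\[
G_r=\frac1{\prod_{h\le r}(z_h-\sigma_h)-1},\qquad G_i=\frac{G_r}{z_i-c_i-\sigma_{j(i)}}\quad(i>r).
\]
Let $\nu=(\nu_1,\dots,\nu_n)$ be an annihilator. Theorem \ref{thm:main} applies to the first $r$ equations, so it is enough to prove that $\nu_i=0$ for $i>r$.

\emph{Step 1: reduction to a fiber.} Put $z_h=e^{\alpha_h\zeta}$. The function $F(\zeta)=\int G\cdot d\nu$ is holomorphic on $\Pi$ minus the segments $J_i+2\pi\ii l/\alpha_i$, where $i>r$ and $l\in\Z$. These segments are disjoint and form a locally finite family, so this domain is connected. By Lemma \ref{lem:dual}, $F=0$ on it.

Fix $i>r$ and put $j=j(i)$. Integrating $F(\zeta)(e^{\alpha_i\zeta}-c_i)^Ne^{\alpha_i\zeta}$ around the segment $J_i+2\pi\ii l/\alpha_i$ gives, for all $N\ge0$,
\[
\int\sigma_j^N\,G_r(z^{(l)},\sigma)\,d\nu_i(\sigma)=0,\qquad
z_h^{(l)}=\rho^{\alpha_h}e^{2\pi\ii l\alpha_h/\alpha_i},\quad\rho=(c_i+\sigma_j)^{1/\alpha_i}.
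\]
Disintegrate $\nu_i$ with respect to $\sigma_j$. For almost every value of $\sigma_j$, with respect to the image of $|\nu_i|$, the fiber measure $\widetilde\nu$ satisfies
\[
\widetilde F(z^{(l)})=0\quad\text{for all }l\in\Z,\qquad\text{where}\quad
\widetilde F(z):=\int G_r(z,\sigma)\,d\widetilde\nu=\sum_{\gamma\in\mathbb N^r}F_\gamma z^{-\gamma}.
\]
It remains to deduce that $\widetilde\nu=0$. If $r=1$, the fiber is a point and $G_r\neq0$, so this is immediate. Assume that $r\ge2$.

\emph{Step 2: vanishing on a curve.} Here $\gamma\cdot\alpha$ stands for $\sum_{h\le r}\gamma_h\alpha_h$. The numbers $\widetilde F(z^{(l)})$ are the Fourier coefficients of the finite measure $\sum_\gamma F_\gamma\rho^{-\gamma\cdot\alpha}\delta_{\gamma\cdot\alpha/\alpha_i}$ on $\R/\Z$, which is therefore zero. So the sum of the numbers $F_\gamma\rho^{-\gamma\cdot\alpha}$ over each class of $\gamma\cdot\alpha$ modulo $\alpha_i\Z$ vanishes. By rational independence, two multi-indices in the same class differ by a multiple of $k_i$.

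Since $k_{ij}\ne0$, there is $\omega\in\R^r$ with $k_i\cdot\omega=0$ whose coordinates $\omega_h$, $h\ne j$, are positive and rationally independent. Then $\gamma\cdot\omega$ is constant on each class. Hence
\[
f(\tau):=\widetilde F(z(\tau)),\qquad z_h(\tau)=\rho^{\alpha_h}e^{\omega_h\tau},
\]
vanishes for $\tau\in\ii\R$. Let $\tau_0=\ii\pi/\omega_j$ if $\omega_j\neq0$, and $\tau_0=0$ otherwise. On the half-line $\tau_0+[0,\infty)$, we have $|z_j-\sigma_j|\ge1$, and $|z_h|>4$ for $h\ne j$. Thus $f$ is holomorphic near this half-line, and vanishes on it by analytic continuation.

\emph{Step 3: conclusion.} Suppose that $\widetilde\nu\ne0$. Among its nonzero moments $m_\beta=\int\prod_{h\ne j}\sigma_h^{\beta_h}\,d\widetilde\nu$, exactly one minimizes $\sum_{h\neq j}\beta_h\omega_h$. Expand $G_r=\sum_{p\ge1}\prod_{h\le r}(z_h-\sigma_h)^{-p}$ in powers of $1/z_h$ for $h\neq j$. For the minimizing $\beta$, dominated convergence gives
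\[
(z_j-\sigma_j)\prod_{h\ne j}z_h^{\beta_h+1}\,f(\tau)\longrightarrow m_\beta\ne0
\]
as $\tau\to\infty$ along the half-line. This contradicts Step 2.
\end{proof}

\subsection{A Hautus-type condition}

We now allow all coefficients to be uncertain. Let $n\ge2$, let $A,B$ be real-analytic near $\sigma^0\in\R^n$, and let $\mathbf b$ be a column of $B$. Let $v,w$ be given by \eqref{vw} with $X=A(\sigma^0)$, and define the rational map
\[
\Xi(\tau,z)=\tau\,\big(w(z)^\top\partial_jA(\sigma^0)\,v(z)\big)_{1\le j\le n}\in\C^n,\qquad(\tau,z)\in\C\times\C^q .
\]
Consider the following condition.
\begin{enumerate}
\item[(H)] There is $\xi^0\in\R^n$ with $\xi_n^0=1$ such that the equation $\Xi=\xi^0$ has $n$ solutions $(\tau^l,z^l)$ at which $d\Xi$ is invertible, and for which the vectors $(w(z^l)\cdot\mathbf b(\sigma^0))\,v(z^l)$ form a basis of $\C^n$.
\end{enumerate}

\begin{theorem}\label{thm:hautus}
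Assume that $r(\alpha)=n$.
\begin{enumerate}
\item[(i)] In the above setting, (H) implies that \eqref{sys} is uniformly controllable on some cube centered at $\sigma^0$.
\item[(ii)] For each $1\le d\le n$, there is a nonzero real polynomial $\Delta$ with the following property. If $A,B$ are real-analytic near $\sigma^0\in\R^d$ and
\[
\Delta\big(A(\sigma^0),\partial_1A(\sigma^0),\dots,\partial_dA(\sigma^0),\mathbf b(\sigma^0)\big)\ne0
\]
for some column $\mathbf b$ of $B$, then \eqref{sys} is uniformly controllable on some cube centered at $\sigma^0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $\sigma^0=0$. Let $\nu$ be an annihilator on $\{|\sigma|_\infty\le r_0\}$ of total variation at most $1$. All constants and neighborhoods below are independent of $\nu$ and of the small number $r_0$.

\emph{Step 1: passage to plane waves.} The set $\{z:\det(\diag z-A(0)')\ne0\}$ is connected. Choose a connected, relatively compact open subset of it that contains all the $z^l$ and meets the region where \eqref{residue} holds. For small $r_0$, identity \eqref{residue} extends to this subset by analytic continuation.

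Fix $l$ and use $\theta=\Xi(\tau,z)$ as a holomorphic coordinate near $(\tau^l,z^l)$. Put
\[
\varphi(\sigma,\theta)=\tau\phi_{A(\sigma)}(z),\qquad g_l(\sigma,\theta)=\big(w_{A(\sigma)}(z)\cdot\mathbf b(\sigma)\big)v_{A(\sigma)}(z).
\]
These functions are holomorphic near $(0,\xi^0)$. By \eqref{grad} and \eqref{residue}, for $\theta$ near $\xi^0$ and $t>0$,
\[
\nabla_\sigma\varphi(0,\theta)=\theta,\qquad\int e^{t\varphi(\sigma,\theta)}g_l(\sigma,\theta)\cdot d\nu(\sigma)=0 .
\]
Consider $\psi=\varphi(\sigma,\theta)-\varphi(y,\theta)+\xi\cdot(y-\sigma)$ as a function of $(y,\theta)\in\C^{2n}$, with parameter $(\sigma,\xi)$. For $(\sigma,\xi)=(0,\xi^0)$, the point $(y,\theta)=(0,\xi^0)$ is critical. It is nondegenerate, because $\psi''_{y\theta}=-I$ and $\psi''_{\theta\theta}=0$ there. For nearby parameters, the critical point is given by $y=\sigma$ and $\nabla_\sigma\varphi(\sigma,\theta)=\xi$, and the critical value is $0$. By Lemma \ref{lem:saddle}, for a suitable small disc $\Lambda$,
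\[
\Phi_l(t,\sigma,\xi):=t^n\int_{\Lambda}e^{t\psi}g_l(\sigma,\theta)\,dy\,d\theta\longrightarrow c_l\,g_l(0,\xi^0),\qquad c_l\neq0,
\]
as $(t,\sigma,\xi)\to(+\infty,0,\xi^0)$. Fubini's theorem gives $\int e^{t\xi\cdot\sigma}\Phi_l\cdot d\nu(\sigma)=0$.

Let $\Phi$ be the matrix with rows $\Phi_l$. By (H), there are $t_0,\varrho>0$ such that $\Phi$ and $\Phi^{-1}$ are bounded, and holomorphic in $(\sigma,\xi)$, for $t\ge t_0$ and complex $\sigma,\xi$ with $|\sigma|_\infty,|\xi-\xi^0|_\infty\le\varrho$. Therefore
\[
\Phi(t,0,\xi)^{-1}\Phi(t,\sigma,\xi)=I+\sum_{\beta\ne0}K_\beta(t,\xi)\sigma^\beta,\qquad\|K_\beta\|\le C\varrho^{-|\beta|}.
\]
For $r_0<\varrho$ and fixed $t\ge t_0$, the function $f(\xi)=\int e^{t\xi\cdot\sigma}d\nu(\sigma)$ thus satisfies
\begin{equation}\label{fix}
f=-\sum_{\beta\ne0}K_\beta\,t^{-|\beta|}\partial^\beta f\qquad\text{for }|\xi-\xi^0|_\infty\le\varrho .
\end{equation}

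\emph{Step 2: exponential decay.} Choose $\lambda>0$ such that $C\sum_{\beta\ne0}(e\lambda/\varrho)^{|\beta|}\le\frac12$, and assume that $r_0\le\lambda$. Put
\[
\mathrm d(\xi)=\varrho-|\xi-\xi^0|_\infty,\qquad C_1=n(|\xi^0|_\infty+\varrho),\qquad
\mathcal M=\max_{\mathrm d(\xi)\ge0}|f(\xi)|\,e^{\lambda t\mathrm d(\xi)}.
\]
We claim that, for $\beta\ne0$ and $\mathrm d(\xi)\ge0$,
\[
t^{-|\beta|}|\partial^\beta f(\xi)|\,e^{\lambda t\mathrm d(\xi)}\le(e\lambda)^{|\beta|}\max\big(\mathcal M,e^{C_1r_0t}\big).
\]
If $|\beta|\le\lambda t\mathrm d(\xi)$, this follows from Cauchy's inequality on the polydisc of radius $|\beta|/(\lambda t)$ about $\xi$, since $\beta!\le|\beta|^{|\beta|}$. Otherwise, it follows from the trivial bound $t^{-|\beta|}|\partial^\beta f|\le r_0^{|\beta|}e^{C_1r_0t}$.

Now \eqref{fix} gives $\mathcal M\le\frac12\max(\mathcal M,e^{C_1r_0t})$, so $\mathcal M\le e^{C_1r_0t}$. Put $\delta=\lambda\varrho/4$ and assume that $C_1r_0<\delta$. Then $|f(\xi)|\le e^{-\delta t}$ for $|\xi-\xi^0|_\infty\le\varrho/2$ and $t\ge t_0$. By Lemma \ref{lem:decay}, $\nu$ vanishes on $\{\xi^0\cdot\sigma>-\delta\}$. This half-space contains the cube, so $\nu=0$.

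(ii) If $n=1$, take $\Delta=\partial_1A(\sigma^0)\,\mathbf b(\sigma^0)$ and apply the Weierstrass theorem. Let $n\ge2$. Regard $A(\sigma^0)$, $\partial_jA(\sigma^0)$, $\mathbf b(\sigma^0)$ and $\xi^0_1,\dots,\xi^0_q$ as free complex variables $A_0,A_j,\mathbf b,\xi'$. Let $Y$ be the set of their values for which points $(\tau^l,z^l)$ as in (H) exist.

By Chevalley's theorem on projections, $Y$ is constructible. By the implicit function theorem, it is open in the usual topology. It is nonempty: take $A_0$ irreducible, $A_j=E_j$ and $\tau^l=1$, so that $\Xi=\tau(-\nabla\phi(z),1)$, and apply Lemma \ref{lem:points}. Hence $Y$ contains a set $\{\mathcal P\ne0\}$, where $\mathcal P$ is a nonzero polynomial.

Fix real values of $\xi'$ and $A_{d+1},\dots,A_n$ for which $\mathcal P$ remains nonzero as a polynomial in the other variables, and let $\Delta=|\mathcal P|^2$. If $\Delta\ne0$, the $n$-parameter family $A(\sigma)+\sum_{j>d}\sigma_jA_j$ satisfies (H) at $(\sigma^0,0)$. Apply (i) and restrict to $\sigma_{d+1}=\dots=\sigma_n=0$.
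\end{proof}

\subsection{Average controllability and dependence on the orders}

Uniform controllability allows one to prescribe the average exactly while keeping every realization close to its target.

\begin{corollary}\label{cor:average}
Assume that \eqref{sys} is uniformly controllable on $\Sg$, and let $\mu$ be a probability law on $\Sg$. For all $x_0,x_1\in C(\Sg;\R^n)$ and $T,\eps>0$, there is a control $u$ such that
\[
\mathbb E\big(x_\sigma(T;x_{0,\sigma};u)\big)=\mathbb E(x_{1,\sigma})\qquad\text{and}\qquad\max_{\sigma\in\Sg}|x_\sigma(T;x_{0,\sigma};u)-x_{1,\sigma}|<\eps .
\]
\end{corollary}

\begin{proof}
The linear map $\mathbb E:\mathcal R(T)\to\R^n$ has dense range. It is therefore onto, and has a linear right inverse of some norm $C$. First reach $x_1$ within $\eps/(1+C)$, and then correct the average with this right inverse.
\end{proof}

Rational independence cannot be verified by measurement. For a given task, however, only finitely many resonances matter, so suitable rational orders also work.

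\begin{corollary}
Let $A(\sigma)=A_0+\diag\sigma$ with $A_0$ irreducible, let $B\neq0$ be constant, and let $\Sg\subset\R^n$ be compact. Given $x_1\in C(\Sg;\R^n)$ and $\eps,\alpha_*>0$, there is a finite set $\mathcal E\subset\Z^n\setminus\{0\}$ with the following property. If $\alpha\in[\alpha_*,1]^n$ and $k\cdot\alpha\ne0$ for all $k\in\mathcal E$, then for every $T>0$ some control satisfies $\max_\sigma|x_\sigma(T;0;u)-x_{1,\sigma}|<\eps$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:main} and Lemma \ref{lem:dual}, the columns of the $M_\gamma$ span a dense subspace of $C(\Sg;\R^n)$. Choose $N$ such that $x_1$ is at distance less than $\eps$ from the span of those with $|\gamma|\le N$. Let $\mathcal E$ consist of the nonzero differences $\gamma-\gamma'$ with $|\gamma|\le N$ and $|\gamma'|\le N/\alpha_*$.

For $\alpha$ as in the statement and $|\gamma|\le N$, the equality $\gamma'\cdot\alpha=\gamma\cdot\alpha$ forces $\gamma'=\gamma$. By Lemma \ref{lem:dual}, every annihilator then vanishes on the columns of $M_\gamma$. These columns therefore lie in the closure of $\mathcal R(T)$.
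\end{proof}

\section{Application to the fractional R\"ossler system}\label{sec:rossler}

The linearized R\"ossler system corresponds to
\[
A=\begin{pmatrix}0&-1&-1\\1&a&0\\b&0&-c\end{pmatrix},\qquad B=\begin{pmatrix}0\\0\\1\end{pmatrix}.
\]
In \cite{BEM}, its average is controlled when only $a$ is random and all orders equal $0.97$. Fix $b\neq0$, so that $A$ is irreducible, and let both damping parameters $(a,c)$ range over a compact rectangle with nonempty interior.

\begin{itemize}
\item If $r(\alpha)=1$, for instance $\alpha=(0.97,0.97,0.97)$, the system is not uniformly controllable, by Proposition \ref{prop:obstruction}. Approximate simultaneous controllability fails even in $L^1(\mu)$, for the uniform law and for nondegenerate truncated Gaussian laws. No other smooth control matrix can repair this.
\item If $r(\alpha)=3$, for instance $\alpha=(0.97,\sqrt{0.94},\sqrt{0.95})$, the system is uniformly controllable in every time, however large the rectangle. This is Theorem \ref{thm:main} with $\sigma=(0,a,-c)$. By Corollary \ref{cor:average}, one control steers the average exactly to the origin and every realization to within $\eps$ of it.
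\end{itemize}

The example also shows that a genericity condition is needed in Theorem \ref{thm:hautus}(ii). With $p=\det(\diag z-A)=(z_3+c)\big(z_1(z_2-a)+1\big)+b(z_2-a)$, Cramer's rule gives $G_1=-\partial_bp/p$ and $G_3=\partial_cp/p$. Hence $\partial_cG_1+\partial_bG_3=0$. If the uncertain pair is $(b,c)$, ranging over a rectangle, then $(\partial_c\chi,0,\partial_b\chi)\,db\,dc$ is an annihilator for every test function $\chi$. Uniform controllability then fails for all orders.

\section{Conclusion}\label{sec:conclusion}

For smooth time-invariant linear fractional systems, the largest number of independent parameters compatible with uniform approximate controllability is the rational rank of the orders. When all damping coefficients are uncertain, the property is characterized by the three conditions \eqref{cond}. Two questions are left open: the cost of the controls as $\eps\to0$, and a necessary and sufficient criterion for arbitrary real-analytic families on large parameter sets.

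\end{document}
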